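\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\sumin}{\sum_{i=1}^n}
\newcommand{\weakto}{\rightsquigarrow}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{exam}{Example}

\title{\textbf{An elementary proof of asymptotic normality and bootstrap
validity for panels with attrition and refreshment samples}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Franguridi and Kosenkova correct for panel attrition with an explicit function
of empirical distribution functions. Their main theorem asserts that the
resulting estimator is asymptotically normal and can be bootstrapped. We give a
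short proof that applies the ordinary delta method at one point at a time and
then integrates. It needs no weak convergence in function spaces, treats the
sample and the bootstrap in a single calculation, and delivers the influence
function. The theorem is false without regularity conditions that its printed
statement omits, as we show by example. We prove its entire conclusion whenever
the premises of the original proof hold, and also for continuous data with the
usual link functions, where those premises can fail.
\end{abstract}

\section{Introduction}\label{sec:intro}

A refreshment sample reveals the second-period distribution that attrition
hides. \citet{hirano2001combining} showed that this identifies the joint
distribution of a two-period panel if the probability of staying is additively
separable up to a link function. \citet{fk}, henceforth FK, impose separability
on a cumulative version of that probability and obtain an estimator in closed
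form. Their main result, Theorem 3, is that the estimator is
$\sqrt n$-asymptotically normal and that the nonparametric bootstrap is
valid.\footnote{All references to FK are to the arXiv version of May 2026.}
Their proof, the only one we know of, computes the Hadamard derivatives of six
functionals and then uses a chain rule, the implicit function theorem in Banach
spaces, Donsker's theorem, its bootstrap counterpart, and the functional delta
method for the bootstrap.

Our proof starts from the fact that, at each fixed point, the estimated
distribution function depends on just six sample proportions. The sample moment
integrates these values against a nonrandom finite measure. So it is enough to
linearize at each point and remove the integrated remainder by dominated
convergence. Bootstrap proportions obey the same variance bound around the
truth, and hence the same lines cover the bootstrap. What is left is an average
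of bounded random vectors.

The hypotheses need some care. The theorem cannot be proved as printed, because
it is false, even if all six of FK's numbered assumptions are imposed. Their
proof takes two further properties for granted:
\begin{itemize}
\item[(P1)] the moment is a bounded linear functional of the distribution
function in the supremum norm (their Step 2);
\item[(P2)] the identifying formula is Hadamard differentiable in that norm
(their Step 1).
\end{itemize}
Our two regularity conditions follow from (P1) and (P2), so we lose no model to
which the original argument applies. Neither condition can simply be deleted.
Property (P2) fails in FK's own continuous simulation design, and we cover such
designs with one extra estimate. That estimate, the second half of
Appendix~\ref{app:bound}, is not needed to replace the original proof.

The ingredients have precedents. Linearizing a function of empirical
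distribution functions under an integral sign goes back at least to
\citet{chernoff1958}. The result closest to our key lemma is Lemma 4.1 of
\citet{vaart2007}, which differentiates an integrated composition in $L_1$;
\citet{kaji2019} develops a related theory that includes the bootstrap. Writing
a function of bounded variation as a mixture of indicators is a form of
integration by parts, see \citet{aistleitner2015} and \citet{radulovic2017};
FK integrate by parts in their consistency argument. Reducing the bootstrap to
the case of a mean is as in \citet{bickel1981}, and our extra estimate uses a
relative deviation bound of Vapnik--Chervonenkis type, see
\citet{boucheron2005}. None of these results is assumed below.

Section~\ref{sec:framework} sets up the model. Section~\ref{sec:estimation}
states the assumptions, two lemmas, and the theorem.
Section~\ref{sec:examples} gives the counterexamples, and
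Section~\ref{sec:conclusion} closes the paper. The proofs are in
Appendices~\ref{app:bound}--\ref{app:theorem}. Appendix~\ref{app:premises},
which they do not use, derives our conditions from (P1) and (P2).

\section{Framework and identification}\label{sec:framework}

Let $Z=(Z_1,Z_2)\in\R^{2d}$ collect the variables of the two periods, and let
$F$ be its cumulative distribution function (CDF), with marginals $F_1,F_2$.
The vector $Z_2$ is seen only if $W=1$. An independent refreshment draw $Z_2^r$
has CDF $F_2$. As in FK's proof, the data are $n$ independent copies
$\eta_1,\dots,\eta_n$ of $\eta=(W,Z_1,WZ_2,Z_2^r)$. The parameter
$\theta\in\Theta\subset\R^{d_\theta}$ solves $M(\theta,F)=0$, where
\[
M(\vartheta,H)=\int m(z;\vartheta)\,dH(z)\in\R^{d_\theta}.
\]
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the supremum
norm. The identifying restriction is FK's Assumption 1.

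\begin{assumption}\label{a:id}
There are a known, differentiable, strictly increasing $G:\R\to(0,\infty)$ and
real functions $k_1,k_2$ such that
$\Prb(W=1\mid Z\le z)=G(k_1(z_1)+k_2(z_2))$ for all
$z\in(-\infty,\infty]^{2d}$ with $F(z)>0$.
\end{assumption}

Define six indicators and their expectations by
\begin{align*}
g(\eta,z)&=\bigl(W,\ 1(Z_1\le z_1),\ 1(Z_2^r\le z_2),\
 W1(Z_1\le z_1),\ W1(Z_2\le z_2),\ W1(Z\le z)\bigr),\\
a(z)&=\E g(\eta,z)
 =\bigl(p,\ F_1(z_1),\ F_2(z_2),\ A_1(z_1),\ A_2(z_2),\ A(z)\bigr).
\end{align*}
By Assumption~\ref{a:id}, the function $\kappa=G^{-1}(A/F)$ satisfies
$\kappa(z_1,z_2)=\kappa(z_1,\infty)+\kappa(\infty,z_2)-\kappa(\infty,\infty)$
wherever $F(z)>0$. This is FK's identification formula $F(z)=\Phi(a(z))$, with
\begin{equation}\label{eq:Phi}
\Phi(p,F_1,F_2,A_1,A_2,A)=
\frac{A}{G\bigl(G^{-1}(A_1/F_1)+G^{-1}(A_2/F_2)-G^{-1}(p)\bigr)}.
\end{equation}
FK do not specify a value where the right side is undefined. We set $\Phi=0$
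there.\footnote{Theorem~\ref{thm:main} and its proof hold for any Borel rule
with $|\Phi|\le C|A|$ at such points.}

\section{Estimation and inference}\label{sec:estimation}

Let $\eta_1^*,\dots,\eta_n^*$ be drawn from the data with replacement. A tilde
marks a statement that holds both for the sample and for the bootstrap sample.
Thus $\tilde\eta_i$ is $\eta_i$ or $\eta_i^*$, and
\[
\tilde a(z)=\frac1n\sumin g(\tilde\eta_i,z),\qquad
\tilde F(z)=\Phi(\tilde a(z))
\]
define FK's estimator $\hat F$ and its bootstrap version $\hat F^*$. The step
function $\tilde F$ is the distribution function of a signed measure on the
finite grid generated by the observed coordinates. The estimators $\hat\theta$
and $\hat\theta^*$ solve $M(\tilde\theta,\tilde F)=0$.\footnote{Like FK's
proof, we work with the integral against $\tilde F$. For $d>1$ it may involve
grid points outside the product of the empirical supports.}

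Unless we say otherwise, probabilities refer to the joint law of the data and
the resampling. For bounded $f$, conditioning on the data gives
\begin{equation}\label{eq:var}
\E\Bigl|\frac1n\sumin f(\tilde\eta_i)-\E f(\eta)\Bigr|^2
\le\frac2n\,\E|f(\eta)-\E f(\eta)|^2,
\end{equation}
since sampling and resampling each contribute at most half of the right side.

To allow moment functions with either kind of jump, we evaluate distribution
functions on \emph{orthants}. An orthant $Q$ is a product of $2d$ specified
half-lines, each of the form $\emptyset$, $(-\infty,c)$, $(-\infty,c]$, or
$\R$. The endpoints and types make the orthants a measurable space. We write
$H(Q)$ for the mass that $H$ gives to $Q$, and define $g(\eta,Q)$, $a(Q)$, and
$\tilde a(Q)$ by using these half-lines in place of those of $(-\infty,z]$.
On a finite grid every orthant agrees with some $(-\infty,z]$, so
$\tilde F(Q)=\Phi(\tilde a(Q))$. In particular, for each fixed $Q$,
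\begin{equation}\label{eq:null}
F(Q)=0\quad\Longrightarrow\quad \tilde A(Q)=\tilde F(Q)=0\ \text{ a.s.}
\end{equation}

\begin{assumption}\label{a:bv}
For each $\vartheta$ in an open neighborhood $\Theta_0\subset\Theta$ of
$\theta$, there is a finite $\R^{d_\theta}$-valued measure $\nu_\vartheta$ on
the orthants such that $m(z;\vartheta)=\int1(z\in Q)\,\nu_\vartheta(dQ)$.
\end{assumption}

This is a bounded variation condition. By Fubini's theorem,
\begin{equation}\label{eq:fubini}
M(\vartheta,H)=\int H(Q)\,\nu_\vartheta(dQ),
\end{equation}
which gives (P1); the converse is in Appendix~\ref{app:premises}. Hence
$M(\vartheta,\cdot)$ extends to a bounded linear map on $\D$, the smallest
Banach space under $\|\cdot\|$ that contains all CDFs. The next condition is
FK's Assumption 6, which we need only on this space.

\begin{assumption}\label{a:diff}
For every $H$ in a neighborhood of $F$ in $\D$, the map $M(\cdot,H)$ is
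continuously differentiable on $\Theta_0$. The matrix
$J=\partial_\vartheta M(\theta,F)$ is nonsingular.
\end{assumption}

For instance, Assumption~\ref{a:bv} and the first part of
Assumption~\ref{a:diff} hold if $Z$ is bounded and $m$ has $2d+1$ continuous
derivatives in $(z,\vartheta)$. Cut $m$ off smoothly outside a box containing
the support, and take its mixed derivative in all $2d$ coordinates of $z$ as
the density of the vertex of $Q$ under $\nu_\vartheta$.

\begin{assumption}\label{a:link}
At least one of the following holds.
\begin{enumerate}
\item[(a)] There are $L,\delta>0$ such that, for every $Q$ with $F(Q)>0$, the
function $\Phi$ is differentiable at $a(Q)$ and
$|\Phi(b)-\Phi(a(Q))|\le L|b-a(Q)|$ whenever $|b-a(Q)|\le\delta$.
\item[(b)] The derivative $G'$ is continuous and positive, $k_1$ and $k_2$ are
bounded, and either $\inf G>0$ or $G(x)\log G(3x)\to0$ as $x\to-\infty$.
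\end{enumerate}
\end{assumption}

Part (a) is implied by (P2), see Appendix~\ref{app:premises}. It suits data
with finite support, but it can fail for continuous data. In FK's continuous
design the link is logistic and $a(z)\to(p,0,\dots,0)$ at the lower corner of
the support, whereas
\[
\Phi(p,s,s,s^3,s^3,s^3)=s^3+\frac{p}{1-p}\,\frac{(s-s^3)^2}{s^3}\to\infty
\quad\text{as }s\downarrow0.
\]
Part (b) covers this design. Its conditions on $G$ hold for the logistic,
Gaussian, and exponential links, and it does not restrict the distribution
of $Z$.

\begin{lem}\label{lem:bound}
Under Assumptions~\ref{a:id} and~\ref{a:link}, there are a constant $L$,
numbers $\varepsilon_n=o(n^{-1/2})$, and events $E_n$ with $\Prb(E_n)\to1$ such
that the following holds for all $Q$ with $F(Q)>0$. We have
$F(Q)=\Phi(a(Q))$, the function $\Phi$ is differentiable at $a(Q)$ with a
gradient $D(Q)$ of norm at most $L$, and
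\begin{equation}\label{eq:bound}
|\tilde F(Q)-F(Q)|\le L|\tilde a(Q)-a(Q)|+\varepsilon_n\quad\text{on }E_n.
\end{equation}
Moreover, $\|\tilde F-F\|=o_p(1)$.
\end{lem}

The proof is in Appendix~\ref{app:bound}. Put $D(Q)=0$ if $F(Q)=0$, and define
the bounded, mean-zero function
\[
\psi(\eta)=\int D(Q)'\bigl(g(\eta,Q)-a(Q)\bigr)\,\nu_\theta(dQ).
\]
The next lemma, proved in Appendix~\ref{app:linear}, is the key step.

\begin{lem}\label{lem:linear}
Under Assumptions~\ref{a:id}, \ref{a:bv}, and~\ref{a:link},
$M(\theta,\tilde F)=n^{-1}\sumin\psi(\tilde\eta_i)+o_p(n^{-1/2})$.
\end{lem}

\begin{theorem}[Inference]\label{thm:main}
Let Assumptions~\ref{a:id}--\ref{a:link} hold. There is a closed ball $B$
centered at $\theta$ in which, with probability tending to one,
$M(\cdot,\hat F)$ has exactly one root $\hat\theta$ and $M(\cdot,\hat F^*)$ has
exactly one root $\hat\theta^*$. With
$\Sigma=J^{-1}\E[\psi(\eta)\psi(\eta)'](J^{-1})'$,
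\[
\sqrt n(\hat\theta-\theta)
=-\frac1{\sqrt n}\sumin J^{-1}\psi(\eta_i)+o_p(1)\weakto N(0,\Sigma),
\]
and the conditional law of $\sqrt n(\hat\theta^*-\hat\theta)$ given the data
converges weakly to $N(0,\Sigma)$ in probability.
\end{theorem}

The proof is in Appendix~\ref{app:theorem}. Existence and consistency of the
roots are part of the conclusion. They are the roots that FK's implicit
function selects. If the root in $\Theta$ is unique, or is chosen by any
consistent rule, it equals the root in $B$ with probability tending to one.

\section{Counterexamples}\label{sec:examples}

In each example below, $Z$ is bounded, $\Theta=[-1,1]$, and
$m(z;\vartheta)=m_0(z)-\vartheta$ with $m_0$ Lipschitz, so that
$\hat\theta=\int m_0\,d\hat F$. FK's Assumptions 1--4 and 6 hold, and yet
$\sqrt n(\hat\theta-\theta)$ is not bounded in probability.

The first two examples have $d=1$ and $m_0(z)=\int_{[0,1]^2}1(z\le u)\,du$.
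They therefore also satisfy FK's Assumption 5 and our
Assumptions~\ref{a:id}--\ref{a:diff}. In both, $Z_1$ is uniform on $\{0,1\}$
and independent of $(Z_2,W)$, so that $k_1=0$. Write
$\hat r_t=\hat A_t(0)/\hat F_t(0)$.

\begin{exam}[a link with a critical point]
Let $Z_2$ be uniform on $\{0,1\}$, $\Prb(W=1\mid Z)=1/4+Z_2/2$, and
$G(x)=1/(1+e^{-x^3})$. Then $\hat\theta=\hat F(0,0)$. The vector
$\sqrt n(\hat r_1-1/2,\hat p-1/2)$ has a nonsingular normal limit $(U,V)$.
Since $G^{-1}(r)=(\log\frac r{1-r})^{1/3}$,
\[
n^{1/6}\bigl(G^{-1}(\hat r_1)-G^{-1}(\hat p)\bigr)\weakto(4U)^{1/3}-(4V)^{1/3}.
\]
Also $\hat r_2=1/4+O_p(n^{-1/2})$, $\hat A(0,0)=1/8+O_p(n^{-1/2})$, and $G'>0$
at $G^{-1}(1/4)$. By \eqref{eq:Phi}, $n^{1/6}(\hat\theta-\theta)$ has a limit
law with no mass at zero.
\end{exam}

\begin{exam}[vanishing retention]
Let $Z_2$ be uniform on $[0,1]$, $\Prb(W=1\mid Z)=Z_2^5$, and $G=\exp$. If
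$S_1<S_2$ are the two smallest values of $Z_2$ among the stayers, then
\[
\hat\theta=\frac{\hat p}{\hat r_1}\int_{S_1}^1
\frac{\hat A(0,s)}{\hat A_2(s)}\,\hat F_2(s)\,ds.
\]
Replace $Z_1$ by $1-Z_1$ for the stayer at $S_1$. This preserves the law of the
data, so if $\sqrt n(\hat\theta-\theta)$ were bounded in probability,
$\hat\theta$ would change by $O_p(n^{-1/2})$. The factor $\hat p/\hat r_1$
tends to one and changes by $O_p(1/n)$. The integral lies in $[0,1]$ and
changes by at least $(S_2-S_1)\hat F_2(S_1)$. This is of exact order
$n^{-1/3}$: as $A_2(s)=s^6/6$, the pair $n^{1/6}(S_1,S_2)$ converges in law to
two distinct positive points, and $\hat F_2(S_1)/S_1\to1$ in probability.
\end{exam}

The last example satisfies Assumption~\ref{a:link}(b). It shows that FK's
Lipschitz condition cannot take the place of Assumption~\ref{a:bv}. It uses the
convention that $\hat F=0$ where $\hat A=0$.

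\begin{exam}[a Lipschitz moment]
Let $d=6$, $Z_1=0$, $W=1$, and $G=\exp$, so that
$\hat F(0,z_2)=\hat F_2(z_2)1(\hat A_2(z_2)>0)$. In the five-dimensional space
of vectors with zero sum, choose a bounded sequence with
$|x_i-x_j|\ge i^{-1/4}$ for $i<j$. A greedy choice works, because
$\sum_i i^{-5/4}<\infty$ makes the total excluded volume finite. Let
$\Prb(Z_2=x_j)$ be proportional to $j^{-9/8}$, and put
\[
m_0(z)=\sup_j\bigl(j^{-1/4}/12-|z_2-x_j|\bigr)_+ .
\]
For $i\ne j$, some coordinate of $x_i-x_j$ is at least $j^{-1/4}/12$. So no
point at which the $j$th term is positive dominates $x_i$, and
\[
\hat\theta=\frac1n\sumin m_0(0,Z_{2i}^r)\,
1(Z_{2i}^r\text{ also occurs in the panel}).
\]
Without the indicator, this average would be $\theta+O_p(n^{-1/2})$. The number
of refreshment draws in $\{x_n,\dots,x_{2n}\}$ is of exact order $n^{7/8}$, and
the expected number of them that occur in the panel is $O(n^{3/4})$. The
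indicator thus removes at least a constant times $n^{-1+7/8-1/4}=n^{-3/8}$,
with probability tending to one. Hence $\sqrt n(\hat\theta-\theta)\to-\infty$
in probability.
\end{exam}

\section{Conclusion}\label{sec:conclusion}

Inference for the closed-form estimator rests on a variance bound for six
proportions, dominated convergence, and the central limit theorem for bounded
vectors. Some conditions beyond those in FK's statement are unavoidable, though
we do not claim that ours are the weakest possible. In particular, unbounded
moment functions lie outside both the original argument and ours.

\appendix
\section*{Appendices}

\section{Proof of Lemma~\ref{lem:bound}}\label{app:bound}

We begin with the usual Glivenko--Cantelli argument. On each axis take
$\emptyset$, $\R$, and the open and closed half-lines ending at the quantiles
of order $1/N,\dots,(N-1)/N$ of that coordinate of $Z$. This gives at most
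$(2N)^{2d}$ \emph{grid orthants}. Every orthant lies, factor by factor, between
two grid orthants on which each coordinate of $a$ differs by at most $2d/N$.
Since $a$ and $\tilde a$ are monotone and $N$ is arbitrary, \eqref{eq:var}
yields
\begin{equation}\label{eq:gc}
\sup_Q|\tilde a(Q)-a(Q)|=o_p(1).
\end{equation}

It suffices to prove the claim about the gradient and \eqref{eq:bound}.
Indeed, continuity of $\Phi$ at $a(Q)$ then gives $F(Q)=\Phi(a(Q))$ on letting
$(-\infty,z]\uparrow Q$. By right continuity, $\|\tilde F-F\|$ is a supremum
over rational points, so it is $o_p(1)$ by \eqref{eq:null}, \eqref{eq:bound},
and \eqref{eq:gc}.

\medskip\noindent\textbf{Under Assumption~\ref{a:link}(a).}
The Lipschitz bound gives $|D(Q)|\le L$. Take $\varepsilon_n=0$ and
$E_n=\{\sup_Q|\tilde a(Q)-a(Q)|\le\delta\}$, and use \eqref{eq:gc}.

\medskip\noindent\textbf{Under Assumption~\ref{a:link}(b).}
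We suppress the argument $Q$. Since $k_1,k_2$ are bounded, the numbers $p$,
$A_t/F_t$, and $A/F$ lie in a fixed compact subset of the open interval $G(\R)$
whenever $F>0$. Let $c>0$ be its minimum. For a small fixed $\delta\le1/4$ and
all $b$ in the box
\[
|b_j-a_j|\le2\delta a_j,\qquad j=1,\dots,6,
\]
the numbers $b_1$, $b_4/b_2$, $b_5/b_3$ also stay in a fixed compact subset of
$G(\R)$, and $b_6/b_2$, $b_6/b_3$ are at most $3$. Now
$\Phi(b)=b_6\,w(b_1,b_4/b_2,b_5/b_3)$ with $w$ continuously differentiable on
$G(\R)^3$. The chain rule therefore bounds $|\nabla\Phi|$ on the box by a
constant $L$ that does not depend on $Q$.

Let $\ell_n=C_0(\log n)/n$, and let $E_n$ be the event that
\begin{equation}\label{eq:relative}
|\tilde a_j-a_j|\le\delta(a_j+\ell_n)\quad\text{for all $Q$ and $j$.}
\end{equation}
We claim that $\Prb(E_n)\to1$ if $C_0$ is large. For the mean $\bar X$ of $n$
independent Bernoulli$(\alpha)$ variables, Bernstein's inequality says that
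$\Prb(|\bar X-\alpha|>x)\le2\exp\{-nx^2/(2\alpha+2x/3)\}$. At
$x=\gamma(\alpha+\ell_n)$ with $\gamma=\delta/4$, this is at most
$2n^{-\gamma^2C_0/3}$. Apply it to the sample, and again conditionally to the
resample, on each grid orthant with $N=n$. If $\gamma^2C_0/3>2d$, a union bound
gives $|\tilde a_j-a_j|\le3\gamma(a_j+\ell_n)$ on the whole grid with
probability tending to one. Passing to an arbitrary orthant adds at most
$4d/n$, which is below $\gamma\ell_n$ for large $n$. This proves the claim.

Work on $E_n$ with $n$ large. If $A\ge\ell_n$, then every $a_j\ge\ell_n$, so
$\tilde a$ is in the box and the mean value theorem gives \eqref{eq:bound}.

If $A<\ell_n$, then $F\le\ell_n/c$ and $\tilde A\le2\ell_n$. It remains to show
that, when $\tilde F\ne0$, the denominator of $\Phi(\tilde a)$ is at least
$n^{-o(1)}$ uniformly in $Q$; then \eqref{eq:bound} holds with
$\varepsilon_n=n^{-1+o(1)}$. This is clear if $\inf G>0$. Otherwise, note that
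$\tilde F\ne0$ forces $\tilde A_t\ge1/n$ for $t=1,2$. By \eqref{eq:relative},
\[
\tilde F_t\le\frac{2A_t}{c}+\ell_n
\le\frac{2(2\tilde A_t+\ell_n)}{c}+\ell_n\le C_1\tilde A_t\log n
\]
for a constant $C_1$. Define $x_n\to-\infty$ by $G(x_n)=1/(C_1\log n)$. Since
$G^{-1}(\tilde p)$ is bounded, the denominator is at least
$G(2x_n-G^{-1}(\tilde p))\ge G(3x_n)$. Finally,
$\log G(3x_n)=o(1/G(x_n))=o(\log n)$ by assumption. \qed

\section{Proof of Lemma~\ref{lem:linear}}\label{app:linear}

Consider the remainder
\[
R_n(Q)=\sqrt n\,\bigl\{\tilde F(Q)-F(Q)-D(Q)'(\tilde a(Q)-a(Q))\bigr\}1_{E_n}.
\]
Fix $Q$. If $F(Q)=0$, then $R_n(Q)=0$ a.s.\ by \eqref{eq:null}. Otherwise,
\eqref{eq:var} gives $n\E|\tilde a(Q)-a(Q)|^2\le3$, so $R_n(Q)\to0$ in
probability because $\Phi$ is differentiable at $a(Q)$. By
Lemma~\ref{lem:bound},
\[
|R_n(Q)|\le2L\sqrt n\,|\tilde a(Q)-a(Q)|+\sqrt n\,\varepsilon_n ,
\]
so $\E R_n(Q)^2$ is bounded uniformly in $n$ and $Q$. Hence $\E|R_n(Q)|$ is
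uniformly bounded and, by uniform integrability, tends to zero for each $Q$.
Tonelli's theorem and dominated convergence give
\[
\E\Bigl|\int R_n\,d\nu_\theta\Bigr|\le\int\E|R_n(Q)|\;|\nu_\theta|(dQ)\to0 .
\]
By \eqref{eq:fubini} and $M(\theta,F)=0$, on $E_n$ we have
$\int R_n\,d\nu_\theta
=\sqrt n\{M(\theta,\tilde F)-n^{-1}\sumin\psi(\tilde\eta_i)\}$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:theorem}

\textbf{Step 1} (existence and rate).
Take a closed ball $B\subset\Theta_0$ centered at $\theta$. By
Assumption~\ref{a:diff} and linearity in $H$, the map $M(\cdot,H)$ is Lipschitz
on $B$ for every $H\in\D$. The uniform boundedness principle, applied to its
difference quotients, gives a constant $K$ with
\begin{equation}\label{eq:lip}
|M(\vartheta_1,H)-M(\vartheta_2,H)|\le K|\vartheta_1-\vartheta_2|\,\|H\|,
\qquad\vartheta_1,\vartheta_2\in B,\ H\in\D.
\end{equation}
The derivative of $\vartheta\mapsto\vartheta-J^{-1}M(\vartheta,F)$ is
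continuous and vanishes at $\theta$. Shrink $B$ so that this map is
$\frac14$-Lipschitz on it, and put
$T(\vartheta)=\vartheta-J^{-1}M(\vartheta,\tilde F)$. By \eqref{eq:lip} with
$H=\tilde F-F$ and Lemma~\ref{lem:bound}, $T$ is $\frac12$-Lipschitz on $B$
with probability tending to one. By Lemma~\ref{lem:linear} and \eqref{eq:var},
$|T(\theta)-\theta|=O_p(n^{-1/2})$. So, with probability tending to one, $T$ is
a contraction of $B$ into itself. Its fixed point $\tilde\theta$ is the only
root of $M(\cdot,\tilde F)$ in $B$, and
$|\tilde\theta-\theta|\le2|T(\theta)-\theta|=O_p(n^{-1/2})$.

\medskip\noindent\textbf{Step 2} (asymptotic normality).
Using \eqref{eq:lip} again,
\[
0=M(\tilde\theta,F)+M(\tilde\theta,\tilde F-F)
=J(\tilde\theta-\theta)+M(\theta,\tilde F)+o_p(n^{-1/2}).
\]
Lemma~\ref{lem:linear} turns this into
\begin{equation}\label{eq:expansion}
\sqrt n(\tilde\theta-\theta)
=-\frac1{\sqrt n}\sumin J^{-1}\psi(\tilde\eta_i)+o_p(1).
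\end{equation}
For the original sample, the central limit theorem gives the limit
$N(0,\Sigma)$.

\medskip\noindent\textbf{Step 3} (bootstrap).
Subtract the two versions of \eqref{eq:expansion}. With
$\bar\psi=n^{-1}\sumin\psi(\eta_i)$,
\[
\sqrt n(\hat\theta^*-\hat\theta)
=-\frac1{\sqrt n}\sumin J^{-1}\bigl(\psi(\eta_i^*)-\bar\psi\bigr)+\rho_n,
\qquad\rho_n=o_p(1).
\]
Given the data, the summands are independent, identically distributed,
centered, and uniformly bounded, and their covariance tends to $\Sigma$ a.s.
By Lindeberg's theorem, the conditional law of the leading term tends to
$N(0,\Sigma)$ a.s. The remainder changes this law by at most
$\E[\min(|\rho_n|,2)\mid\eta_1,\dots,\eta_n]$ in the bounded Lipschitz metric.
That quantity tends to zero in mean, and hence in probability. \qed

\section{The premises of the original proof}\label{app:premises}

\textbf{(P1) implies Assumption~\ref{a:bv}.}
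Fix $\vartheta$ and one component of $m$. By the Hahn--Banach theorem,
$M(\vartheta,\cdot)$ extends to a bounded linear functional on all bounded
functions on $\R^{2d}$. Evaluating it at the CDF of a point mass gives
$m(z;\vartheta)=\lambda\{y:y\ge z\}$ for a bounded, finitely additive
$\lambda$. By the Jordan decomposition and scaling, we may assume that
$\lambda\ge0$ has mass one.

We use Sklar's theorem in the following form
\citep[Section 2.10]{nelsen2006}. Suppose that $S$ on $[-\infty,\infty]^k$ has
nonnegative increments over boxes, vanishes when any argument is $-\infty$, and
equals one at $(\infty,\dots,\infty)$; no continuity is required. Then there is
a random vector $U$ with uniform marginals such that
$S(x)=\Prb(U_j\le S_j(x_j)\text{ for all }j)$, where the $S_j$ are the margins
of $S$. Applied to $S(x)=\lambda\{y:y\ge-x\}$, this gives
$m(z;\vartheta)=\Prb(z\in Q)$ for the random orthant with half-lines
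$\{c\in\R:S_j(-c)\ge U_j\}$. The law of $Q$ is the required measure.

\medskip\noindent\textbf{(P2) implies Assumption~\ref{a:link}(a).}
FK perturb the CDF of $\eta$ in arbitrary bounded directions. These include a
six-dimensional space of directions that shift $a(z)$, for all $z\in\R^{2d}$,
by a constant vector $h$. On a finite-dimensional space, Hadamard and Fr\'echet
differentiability coincide. So there are a bounded function $D$ and a
nondecreasing $\omega$ with $\omega(0+)=0$ such that, for all $z$ and all
small $h$,
\[
|\Phi(a(z)+h)-\Phi(a(z))-D(z)'h|\le\omega(|h|)\,|h| .
\]
Given $Q$ with $F(Q)>0$, choose $z_k$ such that $a(z_k)\to a(Q)$ and $D(z_k)$
has a limit $D_0$. Apply the display at $z_k$ with the increments
$h+a(Q)-a(z_k)$ and $a(Q)-a(z_k)$, subtract, and let $k\to\infty$. This gives
$|\Phi(a(Q)+h)-\Phi(a(Q))-D_0'h|\le\omega(2|h|)\,|h|$ with
$|D_0|\le\sup_z|D(z)|$, which implies Assumption~\ref{a:link}(a).

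\end{document}
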